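# Asymptotic Equivalence of Central Paths, Generalized Proximal-Point Sequences and Cauchy Trajectories in Convex Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** For a linear objective and a suitably centered starting point, the generalized proximal-point sequence and the Cauchy trajectory of a barrier lie on its central path. We ask which barriers keep this property asymptotically when the starting point is arbitrary and the objective is convex. We answer the question for the barriers $h(-\log\det X)$, with $h$ smooth and convex and $h'>0$, all of which have the classical central path. The problems considered are strictly feasible, have a $C^2$ convex objective, and have a nonempty bounded set of solutions, all singular. The log-determinant Riemannian distance from every proximal sequence and every Cauchy trajectory to the central path tends to zero, on all such problems, if and only if $h/h'\to0$ at $+\infty$. It stays bounded if and only if $h/h'$ is bounded at $+\infty$. The weaker condition $h'\to+\infty$ is necessary and sufficient for convergence to the limit of the central path on all problems with linear objective, and also on all strictly complementary convex problems. In these two cases, the barrier $\det X^{-\alpha}$ therefore selects a solution that depends neither on the starting point nor on the stepsizes.

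**Keywords** Central path · Generalized proximal-point methods · Cauchy trajectory · Convex semidefinite programming · Analytic center

## 1 Introduction

A barrier function $\varphi$ gives rise to a central path, to a proximal-point method based on the Bregman distance of $\varphi$, and to Cauchy (gradient) trajectories in the metric $\nabla^2\varphi$. Iusem et al. [1] showed that the three objects coincide in linear programming, and da Cruz Neto et al. [2] proved the corresponding result in semidefinite programming; see also López and Ramírez [3]. The coincidence requires a linear objective. It also requires a starting point $X_0$ at which $\nabla\varphi$ is normal to the feasible set. For other starting points, the proximal sequence follows the central path of a tilted barrier, and its limit in general depends on $X_0$.

The classical central path converges for linear and for analytic semidefinite programs; see Halická et al. [4] and Graña Drummond and Peterzil [5]. Less is known about the other two objects when the objective is nonlinear. The analyses of Chen and Teboulle [6], Doljansky and Teboulle [7] and Alvarez et al. [8] give convergence of the objective values. The usual proof that the iterates converge needs a boundary condition which, on compact domains, holds only for polytopes (Pauwels [9]), and Bolte and Pauwels [10] constructed a kernel whose iterates diverge. Recently, Chen et al. [11] obtained convergence of iterates from a scaled Kurdyka–Łojasiewicz inequality, which they verify for kernels with closed domain. For logarithmic barriers, De Marchi et al. [12] obtained sharp rates for the objective values.

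Our question comes from the barrier $\det X^{-\alpha}$, Example 3.3 of [2], for which the behavior of the proximal method was left open there. This barrier has the same central curve as $-\log\det X$, but a different Bregman distance and a different metric. So one can change the barrier while keeping the central path fixed, and ask:

*Which barriers make the proximal sequences and the Cauchy trajectories return to the central path, from every starting point and for nonlinear objectives?*

We have not found this question in the literature. We answer it for $\varphi=h(-\log\det)$, with $h$ smooth and convex and $h'>0$, under the assumptions A1 and A2 of Sect. 2. In each row below, the conclusion holds for all problems of the class, all starting points and all admissible stepsizes if and only if $h$ satisfies the stated condition at $+\infty$.

| Problems | Conclusion | Condition |
|---|---|---|
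| linear objective | convergence to the limit of the central path | $h'\to+\infty$ |
| convex, strictly complementary | convergence to the analytic center | $h'\to+\infty$ |
| convex | bounded distance to the central path | $h/h'$ bounded |
| convex | distance to the central path tends to $0$ | $h/h'\to0$ |

The barrier $-\log\det X$ satisfies none of the conditions, $\det X^{-\alpha}$ satisfies the first three, and $\exp(1/\det X)$ satisfies all four. With the last barrier and an analytic or semialgebraic convex objective, the three objects always have the same limit, without strict complementarity.

Two earlier ideas are related to ours. Attouch and Cominetti [13] make steepest descent track a path of minimizers by adding a slowly varying penalty, whereas our dynamics are autonomous. Ji et al. [14] showed that Euclidean gradient descent follows the regularization path in direction when the infimum is not attained. Their use of regularized solutions as comparison points is the closest precedent known to us for the proof of Theorem 3.1.

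Section 1.1 fixes the notation, and Sect. 2 introduces the problem and the three objects. In Sect. 3 we estimate the distance to the central path, and in Sect. 4 we show that the resulting conditions are necessary. Section 5 treats strictly complementary problems.

### 1.1 Notation and Terminology

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$, with $\langle X,Z\rangle=\operatorname{tr}XZ$. The adjoint of a linear map $\mathcal A$ is $\mathcal A^*$. Throughout,
$$F(X)=-\log\det X,\qquad \nabla F(X)=-X^{-1}.$$
For $U,V\in S^k_{++}$, the arithmetic–geometric mean inequality gives
$$\langle U,V\rangle\ge k(\det UV)^{1/k}\ge k+\log\det UV.\tag{1}$$
Given a partition $(B,N)$ of the indices, $X_B$ and $X_N$ are the diagonal blocks of $X$. For $X\succ0$, the Schur complement is $M(X)=X_N-X_{NB}X_B^{-1}X_{BN}$.

**Lemma 1.1** *Let $X,\tilde X\in S^n_{++}$, $M=M(X)$ and $\tilde M=M(\tilde X)$. Then $\det X=\det X_B\det M$, $(X^{-1})_N=M^{-1}$, $(X^{-1})_B\succeq X_B^{-1}$, $X\succeq\operatorname{diag}(0,M)$, and*
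$$\langle X^{-1},\tilde X\rangle\ge\langle X_B^{-1},\tilde X_B\rangle+\langle M^{-1},\tilde M\rangle .$$

*Proof* The first four facts are standard. For the last one, write $X^{-1}=\operatorname{diag}(X_B^{-1},0)+VM^{-1}V^T$ with $V^T=(-X_{NB}X_B^{-1},\,I)$, and note that $V^T\tilde XV\succeq\tilde M$. □

## 2 Preliminaries

In this section, we state the assumptions and collect the basic properties of the three objects. The problem is
$$\text{(P)}\qquad\min\{g(X):\mathcal AX=b,\ X\succeq0\},$$
where $\mathcal A:S^n\to\mathbb R^m$ is linear. Its feasible, strictly feasible and optimal sets are $\mathcal F$, $\mathcal F^0$ and $\mathcal F^*$, and its optimal value is $g^*$. The following assumptions are in force in all statements.

(A1) $\mathcal A$ is surjective, $\mathcal F^0\neq\emptyset$, and $g$ is convex and $C^2$ on an open convex set containing $\mathcal F$.

(A2) $\mathcal F^*$ is nonempty and bounded, and it contains no positive definite matrix.

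(A3) $\varphi=h\circ F$, where $h:\mathbb R\to\mathbb R$ is smooth, $h'>0$ and $h''\ge0$.

By A2, the sublevel sets of $g$ in $\mathcal F$ are compact. The last part of A2 is natural here, because a method started at a positive definite solution stays there. For linear $g$, A2 holds when the dual is strictly feasible and $g$ is not constant on $\mathcal F$.

By A3, $\nabla^2\varphi$ is positive definite and $h(s)\to+\infty$ as $s\to+\infty$. We set
$$\rho(X)=h'(F(X)),\qquad Y(X)=-\nabla\varphi(X)=\rho(X)X^{-1},\qquad \omega=\limsup_{s\to+\infty}\frac{h(s)}{h'(s)}.$$

*Example 2.1* The functions $h(s)=s$, $h(s)=e^{\alpha s}$ with $\alpha>0$, and $h(s)=\exp(e^s)$ give the barriers $-\log\det X$, $\det X^{-\alpha}$ and $\exp(1/\det X)$. Their values of $\omega$ are $+\infty$, $1/\alpha$ and $0$.

Let $d$ be the Riemannian distance on $\mathcal F^0$ for the metric $\nabla^2F$. If $\nu_1,\dots,\nu_n$ are the eigenvalues of $X^{-1}Z$, then
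$$\sum_i\log^2\nu_i\le d(X,Z)^2\le\Delta(X,Z):=\langle X^{-1}-Z^{-1},Z-X\rangle .\tag{2}$$
Indeed, the left side is the squared distance in the ambient manifold $S^n_{++}$ [15]. The right side is the energy of the segment from $X$ to $Z$.

The *central path* is
$$Z(\mu)=\operatorname*{argmin}_{X\in\mathcal F^0}\{g(X)+\mu F(X)\},\qquad\mu>0 .$$
As is well known, it is well defined, $g(Z(\mu))$ is nondecreasing in $\mu$, and $g(Z(\mu))\to g^*$ as $\mu\to0$. The point $Z(\mu)$ also minimizes $g+\mu'\varphi$, with $\mu'=\mu/\rho(Z(\mu))$. Hence every barrier in A3 has this same central curve.

To compare a point $X\in\mathcal F^0$ with the path, we use
$$X^c=\operatorname{argmin}\{F(Z):Z\in\mathcal F^0,\ g(Z)\le g(X)\}.$$

**Lemma 2.1** *The point $X^c$ is well defined, and $Z(\mu)^c=Z(\mu)$. If $g(X)$ is close enough to $g^*$, then $X^c=Z(\mu)$ for some $\mu$, and $\mu\to0$ as $g(X)\to g^*$.*

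*Proof* The first sentence follows from the compactness of the sublevel sets, the strict convexity of $F$ and the definition of $Z(\mu)$. Since $g(X)>g^*$ and $\mathcal F^0$ is dense in $\mathcal F$, Slater's condition holds. So $X^c$ minimizes $F+\nu g$ on $\mathcal F^0$ for some $\nu\ge0$. If $\nu=0$, then $X^c$ is the unique minimizer of $F$ on $\mathcal F^0$. That point is not optimal, so this is impossible for $g(X)$ close to $g^*$. Thus $X^c=Z(1/\nu)$. The last claim holds because $g(Z(\mu))$ is nondecreasing and larger than $g^*$. □

Let $D_\varphi(Z,X)=\varphi(Z)-\varphi(X)-\langle\nabla\varphi(X),Z-X\rangle$, and fix $X_0\in\mathcal F^0$. A *proximal sequence* is defined by
$$X_{k+1}=\operatorname*{argmin}_{X\in\mathcal F^0}\{g(X)+\lambda_kD_\varphi(X,X_k)\},\qquad\lambda_k>0,\quad\sum_k\lambda_k^{-1}=+\infty.$$
The minimizer exists and is unique, since the function minimized is strictly convex, is at least $g$, and blows up at the boundary. We put $\tau_k=\lambda_k^{-1}$ and $t_k=\sum_{j<k}\tau_j$, and we write $X(t_k)=X_k$.

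The *Cauchy trajectory* $X(t)$ is the solution of $X'=-\operatorname{grad}g|_{\mathcal F^0}(X)$, $X(0)=X_0$, for the metric $\nabla^2\varphi$.

We call either object an *orbit*. For a proximal sequence, $t$ ranges over $\{t_k\}$. The two kinds of orbit satisfy, respectively,
$$Y(X_{k+1})-Y(X_k)-\tau_k\nabla g(X_{k+1})\in\operatorname{Im}\mathcal A^*,\qquad \frac{d}{dt}Y(X(t))-\nabla g(X(t))\in\operatorname{Im}\mathcal A^*.\tag{3}$$

For $Z\in S^n$ and $X\in S^n_{++}$, define
$$W_Z(X)=\varphi(X)+\langle Y(X),X-Z\rangle .$$
If $Z\succ0$, then $W_Z(X)=\varphi(Z)-D_\varphi(Z,X)\le\varphi(Z)$. Applying this to $\kappa Z$ gives
$$(1-\kappa)\langle Y(X),Z\rangle\le\varphi(\kappa Z)-W_Z(X),\qquad Z\succ0,\quad 0<\kappa\le1.\tag{4}$$
For every $Z\in S^n$ with $\mathcal AZ=b$, (3) yields the standard identities (compare [6, 8])
$$W_Z(X_{k+1})-W_Z(X_k)=D_\varphi(X_{k+1},X_k)+\tau_k\langle\nabla g(X_{k+1}),X_{k+1}-Z\rangle,\tag{5}$$
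$$\frac d{dt}W_Z(X(t))=\langle\nabla g(X(t)),X(t)-Z\rangle.\tag{6}$$

**Lemma 2.2** *Cauchy trajectories are defined for all $t\ge0$. Along every orbit, $g(X(t))$ is nonincreasing and*
$$W_Z(X(t))\ge W_Z(X_0)+t\,\big(g(X(t))-g(Z)\big),\qquad Z\in\mathcal F.\tag{7}$$
*The orbit is bounded, its cluster points belong to $\mathcal F^*$, and $F(X(t))\to+\infty$.*

*Proof* Monotonicity follows from the definitions, and it implies boundedness. Since $\langle\nabla g(X),X-Z\rangle\ge g(X)-g(Z)$, summing (5) or integrating (6) gives (7).

Fix $Z\in\mathcal F^0$. By (7) and (4) with $\kappa=1/2$, the matrix $Y(X(t))$ is bounded on bounded time intervals. As $\rho$ is bounded away from zero on bounded sets, $X(t)^{-1}$ is bounded on such intervals too. So trajectories exist for all time.

By (7) and (4) with $\kappa=1$, we have $\lim g(X(t))\le g(Z)$ for all $Z\in\mathcal F^0$. Hence $g(X(t))\to g^*$. The cluster points are therefore optimal, and they are singular by A2. □

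## 3 Distance from the Orbits to the Central Path

In this section, we compare $X(t)$ with the central point $X^c(t):=X(t)^c$.

**Theorem 3.1** *For each $X_0\in\mathcal F^0$ there is a constant $K$, independent of $\{\lambda_k\}$, such that every orbit starting at $X_0$ satisfies*
$$d\big(X(t),X^c(t)\big)^2\le\frac{h(F(X(t)))+K}{h'(F(X(t)))}.\tag{8}$$
*If $g$ is linear, the numerator can be replaced by $K$.*

*Proof* Write $X=X(t)$, $Z=X^c(t)$ and $\rho=\rho(X)$. Both $X$ and $Z$ lie in the compact set $L=\{V\in\mathcal F:g(V)\le g(X_0)\}$. The point $X$ is feasible for the convex problem that defines $Z$, so $\langle\nabla F(Z),X-Z\rangle\ge0$. Therefore
$$\Delta(X,Z)=\langle X^{-1},Z-X\rangle+\langle Z^{-1},X-Z\rangle\le\frac1\rho\langle Y(X),Z-X\rangle.\tag{9}$$
Since $g(Z)\le g(X)$, inequality (7) gives $W_Z(X)\ge W_Z(X_0)\ge-K$, where $K=\max_{V\in L}(-W_V(X_0))$. This means that $\langle Y(X),Z-X\rangle\le\varphi(X)+K$. Now (8) follows from (9) and (2).

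If $g=\langle C,\cdot\rangle$, then (3) gives $Y(X)-Y(X_0)-tC\in\operatorname{Im}\mathcal A^*$. Since $\langle C,Z-X\rangle\le0$, we get $\langle Y(X),Z-X\rangle\le\langle Y(X_0),Z-X\rangle$, and the right side is bounded on $L\times L$. □

**Corollary 3.1** *Every orbit satisfies $\limsup_{t\to\infty}d(X(t),X^c(t))^2\le\omega$. Suppose that $\omega=0$, or that $g$ is linear and $h'\to+\infty$. Then:*

(i) *$d(X(t),X^c(t))\to0$ and $X(t)-X^c(t)\to0$;*

(ii) *if the central path converges as $\mu\to0$, then every orbit converges to its limit;*

(iii) *the hypothesis of* (ii) *holds if $g$ is linear, real analytic or semialgebraic.*

*Proof* By Lemma 2.2, $F(X(t))$ and $h(F(X(t)))$ tend to $+\infty$. So Theorem 3.1 gives the bound on the upper limit and the first part of (i). By (2), $X^{-1/2}X^cX^{-1/2}\to I$ along the orbit. As the orbit is bounded, $X(t)-X^c(t)\to0$. Item (ii) then follows from Lemma 2.1.

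Item (iii) is the argument of [4, 5]. For small $\mu$, the path is bounded and definable in the o-minimal structure $\mathbb R_{\rm an}$, and a bounded definable curve has a limit [16]. □

For $\varphi=\det X^{-\alpha}$ and a linear objective, every proximal sequence thus converges to the limit of the classical central path. No condition on $X_0$, such as the one in [2, Theorem 4.3], is needed. For a convex objective, the upper limit of its distance to that path is at most $\alpha^{-1/2}$.

*Remark 3.1* The proofs of (8) and Corollary 3.1 for $\omega=0$ use only (7) and the monotonicity of $g(X(t))$. Both properties hold for the explicit method, in which $g$ is replaced by its linearization at $X_k$, provided that the steps are well defined and $\lambda_k\varphi-g$ is convex on $\mathcal F^0$ [17]. So these results also cover that method.

## 4 Necessity of the Growth Conditions

In this section, we show that the conditions on $h$ in Corollary 3.1 cannot be weakened. Two problems with $n=3$ suffice. Both have the feasible set
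$$\mathcal F=\{\operatorname{diag}(1+x,\,1-x,\,z):|x|\le1,\ z\ge0\}$$
and the optimal set $\{z=0\}$. Put
$$p(x)=\frac{2x}{1-x^2},\qquad P=\rho\,p(x).$$
The pairings of $Y(X)$ with the coordinate directions $\operatorname{diag}(1,-1,0)$ and $\operatorname{diag}(0,0,1)$ are $-P$ and $\rho/z$.

**Proposition 4.1** *Let $g=z$, and suppose that $h'$ is bounded. Then the central path converges to the solution with $x=0$. An orbit with $x(0)\ne0$ converges to a different solution.*

*Proof* By symmetry, $x=0$ on the central path. By (3), $P$ is constant along each orbit. Since $\rho(X(t))\to\sup h'\in(0,+\infty)$, we get $p(x(t))\to P(0)/\sup h'$, which is nonzero when $x(0)\neq0$. □

*Remark 4.1* For the same problem and a barrier $\operatorname{tr}f(X)$ with $f''>0$, the quantity $f'(1+x)-f'(1-x)$ is constant along orbits, and hence so is $x$. No barrier of this form has a limit independent of the starting point. This applies to Examples 3.1, 3.2 and 3.4 of [2].

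Next take $g=z^2/(2+x)$, which is convex and analytic for $x>-2$. The equations of the central path are $2g=\mu$ and $\mu\,p(x)=g/(2+x)$. Thus $x$ is constant on the path, with value $x_c$ given by
$$2(2+x_c)\,p(x_c)=1,\qquad x_c=(\sqrt{21}-4)/5.\tag{10}$$

**Proposition 4.2** *Let $g=z^2/(2+x)$. Consider any Cauchy trajectory, or any proximal sequence with $\lambda_k\equiv1$.*

(i) *If $\limsup x(t)<1$, then $\omega<+\infty$.*

(ii) *If $x(t)\to x_c$, then $\omega=0$.*

*Proof* Let $G(t)=\int_0^tg(X(s))\,ds$ for a trajectory, and $G(k)=\sum_{j=1}^kg(X_j)$ for a sequence. Since $\partial g/\partial x=-g/(2+x)$, (3) gives
$$P(t)=P(0)+\int_0^t\frac{dG}{2+x},\tag{11}$$
where the integral is a sum in the discrete case.

Take $Z=\operatorname{diag}(-1,3,0)$, which satisfies $\mathcal AZ=b$. Then
$$\langle\nabla g(X),X-Z\rangle=g(X),\qquad W_Z(X)=\varphi+\rho-(2+x)P.$$
In the discrete case, the definition of $X_{k+1}$ gives $\sum_kD_\varphi(X_{k+1},X_k)\le g(X_0)$. So (5) or (6) implies
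$$\varphi+\rho=(2+x)P+G+O(1).\tag{12}$$
We have $\varphi\to+\infty$ and $1<2+x<3$. Hence (11) and (12) force $G\to+\infty$, $P\to+\infty$ and $G\le3P+O(1)$. It follows that $\limsup\varphi/P\le6$.

If $x(t)\to x_c$, then $G/P\to2+x_c$ by (11). Since $\rho/P=1/p(x)$, equations (12) and (10) give
$$\frac\varphi P\to2(2+x_c)-\frac1{p(x_c)}=0 .$$

Both claims now follow from the inequality
$$\omega\le\limsup p(x(t))\cdot\limsup\frac{\varphi(X(t))}{P(t)},\tag{13}$$
which we prove when the first factor is finite. For a trajectory, $F(X(t))$ takes all large values, and $\varphi/\rho=p(x)\,\varphi/P$. This gives (13).

For a sequence and large $s$, choose $k$ with $F(X_k)\le s<F(X_{k+1})$. Then $k\to\infty$ as $s\to\infty$, and
$$\frac{h(s)}{h'(s)}\le\frac{\varphi(X_{k+1})}{\rho(X_k)}=p(x(k))\,\frac{\varphi(X_{k+1})}{P(k+1)}\,\frac{P(k+1)}{P(k)}.$$
The last factor tends to $1$, because the increments in (11) are bounded. This gives (13) again. □

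**Theorem 4.1** *The following statements are equivalent:*

(i) *$h(s)/h'(s)\to0$ as $s\to+\infty$;*

(ii) *for every problem, the distance $d$ from every orbit to the central path tends to zero;*

(iii) *for every problem with real analytic objective, every orbit converges to the limit of the central path.*

*Moreover, $\omega<+\infty$ if and only if, for every problem, every orbit stays at bounded distance $d$ from the central path. The same equivalences hold if only Cauchy trajectories, or only proximal sequences, are considered.*

*Proof* The conditions on $h$ are sufficient by Corollary 3.1. Conversely, consider the problem of Proposition 4.2, in which all central points have $x=x_c$. By (2), either (ii) or (iii) implies $x(t)\to x_c$, and so $\omega=0$. Again by (2), a bounded distance to the path implies $\limsup x(t)<1$, and so $\omega<+\infty$. □

**Theorem 4.2** *Every orbit of every problem with linear objective converges to the limit of the central path if and only if $h'(s)\to+\infty$ as $s\to+\infty$.*

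*Proof* Since $h'$ is nondecreasing, it is bounded or tends to $+\infty$. Apply Proposition 4.1 in the first case and Corollary 3.1 in the second. □

## 5 Strictly Complementary Convex Problems

Proposition 4.2 shows that the orbits of $\det X^{-\alpha}$ can miss the limit of the central path. In this section, we prove that this cannot happen under strict complementarity, however slowly $h'$ tends to infinity. The assumption is the following.

(A4) There are $X^*\in\mathcal F^*$ and $S^*\succeq0$ with $S^*-\nabla g(X^*)\in\operatorname{Im}\mathcal A^*$, $X^*S^*=0$ and $X^*+S^*\succ0$.

Choose an orthonormal basis in which the index sets $B$ and $N$ correspond to the ranges of $X^*$ and $S^*$. Let $r=|B|$ and $q=|N|$; by A2, $q\ge1$. An empty block has determinant $1$. Put $C=\nabla g(X^*)$, and let
$$\mathcal S=\{S\succeq0:S-C\in\operatorname{Im}\mathcal A^*,\ \langle S,X^*\rangle=0\}$$
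be the dual optimal set. For $S\in\mathcal S$ and $X\in\mathcal F$,
$$g(X)-g^*\ge\langle C,X-X^*\rangle=\langle S,X\rangle.\tag{14}$$
Hence $\mathcal S$ is compact, its elements vanish outside the block $N$, and the elements of $\mathcal F^*$ vanish outside the block $B$. Equality holds in (14) on $\mathcal F^*$. So every solution minimizes $g-\langle C,\cdot\rangle$ on the open domain of $g$, and $\nabla g=C$ on $\mathcal F^*$.

The *analytic centers* $X^a$ and $S^a$ are the unique maximizers of $\det X_B$ on $\mathcal F^*$ and of $\det S_N$ on $\mathcal S$.

**Theorem 5.1** *Assume* A4 *and $h'(s)\to+\infty$. Then every orbit satisfies*
$$X(t)\to X^a,\qquad-\nabla\varphi(X(t))/t\to S^a,$$
*and $X^a$ is the limit of the central path. Conversely, if $h'$ is bounded, there is a problem satisfying* A4 *with orbits that do not converge to $X^a$.*

The converse is Proposition 4.1. For the direct statement, we bound $W_{X^a}(X(t))$ above and below by the same scalar function of $t$, and then read off the equality case.

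A block diagonal congruence changes $F$ by a constant, and thus only translates $h$. So we may assume that
$$X^a=\operatorname{diag}(I,0),\qquad S^a=\operatorname{diag}(0,I).$$
Write $W=W_{X^a}$. By (14), for $X\in\mathcal F$,
$$\langle\nabla g(X),X-X^a\rangle\ge g(X)-g^*\ge\operatorname{tr}X_N.\tag{15}$$

For $t>0$, define
$$\Psi(t)=\min_{\mu>0}\{h(-q\log\mu)+qt\mu\}.$$
The minimizer $\mu(t)$ is the unique solution of $h'(-q\log\mu)=t\mu$. It is a smooth function that decreases to $0$. The function
$$\sigma(t)=t\mu(t)=h'(-q\log\mu(t))$$
is nondecreasing and tends to $+\infty$. Since $\Psi'(t)=q\mu(t)=q\sigma(t)/t$, the function $\Psi$ is concave in $t$ and convex in $\log t$. Therefore, for all $\theta,\theta'>0$,
$$q\sigma(\theta)\log\frac{\theta'}\theta\le\Psi(\theta')-\Psi(\theta)\le q\sigma(\theta)\Big(\frac{\theta'}\theta-1\Big).\tag{16}$$

To each $X\succ0$ we attach the numbers
$$a=\tfrac1q\log\det X_B,\qquad y=(\det Y(X)_N)^{1/q},\qquad u=\operatorname{tr}(X^{-1})_B-r+\log\det X_B .$$
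By Lemma 1.1,
$$u\ge\operatorname{tr}X_B^{-1}-r+\log\det X_B\ge0.\tag{17}$$

**Lemma 5.1** *Let $X,\tilde X\succ0$ and $\tau>0$, and let $\tilde a$ be the value of $a$ at $\tilde X$. Then:*

(i) *$\rho(X)=\sigma(ye^{-a})$ and $W(X)\le\Psi(y)-\rho(X)u$;*

(ii) *$\operatorname{tr}X_N\ge q\,\sigma(ye^{-a})/y$;*

(iii) *$\displaystyle D_\varphi(\tilde X,X)+\tau\operatorname{tr}\tilde X_N\ge q\int_y^{y+\tau}\sigma(se^{-\tilde a})\,\frac{ds}s$.*

*Proof* Put $\rho=\rho(X)$, $M=M(X)$, $\theta=ye^{-a}$ and $\eta=(\det X)^{1/q}$. By Lemma 1.1, $Y(X)_N=\rho M^{-1}$ and
$$(\det M)^{1/q}=\rho/y=e^{-a}\eta.$$
Hence $h'(-q\log\eta)=\rho=\theta\eta$, so $\eta=\mu(\theta)$. It follows that
$$\rho=\sigma(\theta),\qquad\varphi(X)+q\rho=\Psi(\theta).\tag{18}$$
Consequently,
$$W(X)=\varphi(X)+n\rho-\rho\operatorname{tr}(X^{-1})_B=\Psi(\theta)+q\rho a-\rho u.$$
By (16), $\Psi(\theta)+q\rho a\le\Psi(y)$. This proves (i). Item (ii) follows from $\operatorname{tr}X_N\ge\operatorname{tr}M\ge q(\det M)^{1/q}$.

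For (iii), let $\tilde\eta=(\det\tilde X)^{1/q}$. Lemma 1.1 and (1) give
$$\rho\langle X^{-1},\tilde X\rangle\ge\rho\big(r+q(\tilde a-a)\big)+qye^{-\tilde a}\tilde\eta,\qquad\operatorname{tr}\tilde X_N\ge qe^{-\tilde a}\tilde\eta.$$
Since $D_\varphi(\tilde X,X)=\varphi(\tilde X)-\varphi(X)+\rho\langle X^{-1},\tilde X\rangle-n\rho$, the left side of (iii) is at least
$$\big[h(-q\log\tilde\eta)+q(y+\tau)e^{-\tilde a}\tilde\eta\big]-\big[\varphi(X)+q\rho+q\rho(a-\tilde a)\big].$$
The first bracket is at least $\Psi((y+\tau)e^{-\tilde a})$, by the definition of $\Psi$. The second is at most $\Psi(ye^{-\tilde a})$, by (18) and (16). The difference of these two values of $\Psi$ is the right side of (iii). □

From now on we fix an orbit, and $a,y,u,\rho,Y,W$ denote the corresponding functions of $t$. Let $\gamma=1/(3n)$.

**Lemma 5.2** *There is $K>0$ such that, with $\xi(t)=K\mu(t)^\gamma$ and for large $t$,*
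$$y(t)\le\tfrac1q\operatorname{tr}Y(t)_N\le t\,(1+\xi(t)).$$

*Proof* The first inequality is (1). Let $E$ be the space of symmetric matrices vanishing outside the block $N$. The optimality of $S^a$ gives $\operatorname{tr}U_N=0$ for all $U\in E\cap\operatorname{Im}\mathcal A^*$. Thus $S^a\in E^\perp+\operatorname{Null}\mathcal A$. So there is $H$ with $\mathcal AH=0$ and $H_N=I$, and $\langle C,H\rangle=\langle S^a,H\rangle=q$.

For small $\varepsilon>0$, the point $Z_\varepsilon=X^a+\varepsilon H$ belongs to $\mathcal F^0$, and
$$M(Z_\varepsilon)=\varepsilon I+O(\varepsilon^2),\qquad g(Z_\varepsilon)-g^*=q\varepsilon+O(\varepsilon^2),\qquad F(\varepsilon Z_\varepsilon)=(n+q)\log\tfrac1\varepsilon+O(1).$$
Take $\mu=\mu(t)$ and $\varepsilon=\mu^\gamma$. Since $(n+q)\gamma<q$, we have $F(\varepsilon Z_\varepsilon)\le-q\log\mu$ for large $t$. By the convexity of $h$,
$$\varphi(\varepsilon Z_\varepsilon)\le h(-q\log\mu)\le h(0)+qt\mu\log\tfrac1\mu .$$
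Now apply (4) with $\kappa=\varepsilon$, followed by (7):
$$(1-\varepsilon)\langle Y(t),Z_\varepsilon\rangle\le\varphi(\varepsilon Z_\varepsilon)+t\big(g(Z_\varepsilon)-g^*\big)+O(1)\le qt\varepsilon+O(t\varepsilon^2).$$
In the last step we used $\mu\log(1/\mu)=O(\varepsilon^2)$ and $t\varepsilon^2\ge\sigma(t)\to+\infty$. On the other hand, Lemma 1.1 gives $\langle Y(t),Z_\varepsilon\rangle\ge(\varepsilon-O(\varepsilon^2))\operatorname{tr}Y(t)_N$. The claim follows. □

**Lemma 5.3** *We have $\limsup a(t)\le0$, and $W(t)\ge\Psi(t)-o(\sigma(t))$ as $t\to\infty$.*

*Proof* The cluster points of the orbit lie in $\mathcal F^*$, where $\det X_B\le1$. This proves the first claim. Fix $\delta>0$, and choose a time $T$ of the orbit such that $a(t)\le\delta$ and Lemma 5.2 holds for all $t\ge T$. We claim that, for $t\geq T$,
$$W(t)-W(T)\ge q\int_T^t\frac{\sigma\big(v(1+\xi(v))e^{-\delta}\big)}{v(1+\xi(v))}\,dv.\tag{19}$$

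Observe that $\sigma(se^{-a})/s=e^{-a}\mu(se^{-a})$ is nonincreasing both in $s$ and in $a$. For a trajectory, (19) therefore follows from (6), (15), Lemma 5.1(ii) and Lemma 5.2.

For a sequence, use (5), (15) and Lemma 5.1(iii), with the substitution $s=y(t_k)+v-t_k$ for $v\in[t_k,t_{k+1}]$. The function $v\xi(v)=Kv^{1-\gamma}\sigma(v)^\gamma$ is nondecreasing, so
$$s\le v+t_k\xi(t_k)\le v(1+\xi(v)).$$
Summing over $k$ gives (19), with no restriction on the stepsizes.

The integrand in (19) is at least $\big(\sigma(ve^{-\delta})-\xi(v)\sigma(v)\big)/v$. Hence
$$W(t)\ge\Psi(te^{-\delta})-qK\int_T^t\mu(v)^\gamma\sigma(v)\frac{dv}v-O(1).\tag{20}$$
Since $dv/v=d\sigma/\sigma-d\mu/\mu$, for any $v_0\in[T,t]$ we have
$$\int_{v_0}^t\mu^\gamma\sigma\frac{dv}v=\int_{v_0}^t\mu^\gamma\,d\sigma+\frac1\gamma\int_{v_0}^t\sigma\,d(-\mu^\gamma)\le\Big(1+\frac1\gamma\Big)\mu(v_0)^\gamma\sigma(t).$$
As $\mu\to0$ and $\sigma\to+\infty$, the last two terms of (20) are $o(\sigma(t))$. Finally, (16) gives $\Psi(te^{-\delta})\ge\Psi(t)-q\delta\sigma(t)$. Since $\delta$ is arbitrary, the lemma is proved. □

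*Proof of Theorem 5.1* Lemma 5.3, Lemma 5.1(i) and (16) give
$$\Psi(t)-o(\sigma(t))\le\Psi(y)-\rho u\le\Psi(t)+q\sigma(t)\Big(\frac yt-1\Big)-\rho u.$$
Thus
$$\frac{\rho\,u}{\sigma(t)}+q\Big(1-\frac yt\Big)\le o(1).$$
The first term is nonnegative, and the second is at least $-q\xi(t)$ by Lemma 5.2. So both tend to zero.

In particular, $y/t\to1$, and $ye^{-a}\ge t/2$ for large $t$. For such $t$,
$$\rho=\sigma(ye^{-a})\ge\sigma(t/2)\ge\sigma(t)/2.$$
Therefore $u\to0$, and (17) yields $X(t)_B\to I$. Since the cluster points vanish outside the block $B$, we conclude that $X(t)\to X^a$.

Next, $y/t\to1$ and Lemma 5.2 show that the geometric and arithmetic means of the eigenvalues of $Y(t)_N/t$ both tend to $1$. Hence $Y(t)_N/t\to I$. Also $a\to0$, so $\rho/t=(ye^{-a}/t)\,\mu(ye^{-a})\to0$. The block $(X(t)^{-1})_B$ is bounded, because $u\to0$. So $Y(t)_B/t\to0$. As $Y(t)\succ0$, the off-diagonal block of $Y(t)/t$ also tends to zero, and $Y(t)/t\to S^a$.

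The convergence of the central path to $X^a$ is a classical type of result, and it also follows from what we have proved. Take a Cauchy trajectory for $h(s)=\exp(e^s)$. It converges to $X^a$, and so does $X^c(t)$ by Corollary 3.1. The function $g(X(t))$ is continuous and decreases to $g^*$ without reaching it. By Lemma 2.1, each $Z(\mu)$ with small $\mu$ thus equals $X^c(t)$ for some $t$, and $t\to\infty$ as $\mu\to0$. □

## 6 Final Remarks

The barriers $h(-\log\det X)$ share one central path, but their proximal sequences and Cauchy trajectories behave differently. We have determined exactly when these orbits return to the path. Unbounded $h'$ is what is needed for linear objectives and for strictly complementary problems, whereas general convex objectives need $h/h'\to0$.

The results are asymptotic, and we make no claim that steep barriers are computationally efficient. Two questions remain open here. For $\det X^{-\alpha}$ and a nonlinear objective without strict complementarity, we have bounded the distance to the central path, but we have not decided when the orbits converge or whether their limits can depend on the starting point. We have also not classified the barriers outside the family A3, apart from the negative result of Remark 4.1 for barriers of trace form.
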